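\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Bounding the Inverse of a Gaussian Random Toeplitz Matrix
by Counting Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan and Qian bounded the norm of the inverse of a Gaussian random Toeplitz
matrix in terms of some corner entries of that inverse. We give a short proof
of their theorem, with the same constants and with no Toeplitz inversion
formula. It rests on counting the roots of a trigonometric polynomial. The
count also removes the corner entries from the estimate. Namely, if the $2n-1$
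entries defining an $n\times n$ Toeplitz matrix are independent real Gaussian
variables with variance $\sigma^2>0$, then the spectral norm of its inverse
exceeds $z>0$ with probability at most $\sqrt{2/\pi}\,n/(\sigma z)$.
\end{abstract}

\section{Introduction}\label{sintro}

How large is the condition number $\kappa(A)=\|A\|\,\|A^{-1}\|$ of a random
structured matrix $A$ (cf.\ \cite{SST06})? For a Toeplitz $n\times n$ matrix
$T_n$ defined by $2n-1$ independent real Gaussian variables with variance
$\sigma^2$, the first factor is well understood \cite{M07}, and the difficulty
lies in the second. The main result of Pan and Qian on this problem
\cite[Theorem 7.2]{PQ13} (see also \cite{PSZ15}) involves the first and last
columns ${\bf p}$ and ${\bf q}$ of $T_n^{-1}$ and their normalized corner
entries $u_n=p_n/\|{\bf p}\|$ and $v_1=q_1/\|{\bf q}\|$. It provides random
variables $\alpha$ and $\beta$ whose distribution functions $F_\alpha$ and
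$F_\beta$ satisfy, for $h=1,2,\infty$ and $y\ge0$,
\begin{equation}\label{eqpq}
\|p_1T_n^{-1}\|_h\le\frac{2n}{\alpha\beta},\quad
F_\alpha(y)\le\sqrt{\frac{2n}{\pi}}\frac{y}{\sigma|u_n|},\quad
F_\beta(y)\le\sqrt{\frac{2n}{\pi}}\frac{y}{\sigma|v_1|}.
\end{equation}
Their proof rebuilds the inverse from ${\bf p}$ and ${\bf q}$ by the
Gohberg--Semencul formula \cite{GS72}, bounds the four triangular factors in
that formula by comparison with circulant matrices, and then estimates the two
columns. To obtain a bound on $\|T_n^{-1}\|$ from (\ref{eqpq}), one must still
keep $p_1$, $u_n$ and $v_1$ away from zero. For $u_n$ and $v_1$ this is left
as a hypothesis in \cite{PQ13}. A later approach, through circulant embedding,
depends on a conjecture about an auxiliary matrix \cite{M20}.

We work directly with the smallest singular value. Reversing the rows of $T_n$
makes it symmetric. We move this symmetric matrix around a random ellipse on
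which its distribution stays the same. By Parseval's identity the smallest
singular value moves fast on the average, whereas a root count shows that it
passes almost every level at most $4n$ times. So it spends little time near
zero. This argument bounds $\|T_n^{-1}\|$, and applied to a $2\times2$ matrix
it bounds $|p_1|$. Multiplying the two bounds gives (\ref{eqpq}) with $|u_n|$
and $|v_1|$ replaced by their largest possible value, 1. Thus one estimate
takes the place of the inversion formula, the bounds on its factors, and the
hypothesis on the corners.

Our $\alpha$ and $\beta$ differ from those in the proof in \cite{PQ13}, which
are $1/\|{\bf p}\|$ and $1/\|{\bf q}\|$. Since $u_n$ and $v_1$ are random, one
can also read (\ref{eqpq}) as a statement about the conditional distributions
of that particular pair. We cover this reading separately, in a few lines and
again without the inversion formula.

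Several of the ideas are borrowed. Counting roots along the curve
$G\cos\theta+H\sin\theta$, for independent Gaussian $G$ and $H$, is Kane's
method of bounding the Gaussian surface area of polynomial threshold functions
\cite{K11}. The curve itself is familiar from the Maurey--Pisier proof of
Gaussian concentration \cite{P86}. Weighing the speed of eigenvalues against
the number of their level crossings goes back to Wegner \cite{W81}, and Demmel
\cite{D88} estimated condition numbers through the degree of the variety of
singular inputs. A deterministic relative of our bound on the speed is Rump's
theorem that a nearest singular matrix to a Toeplitz matrix, in the spectral
norm, can be chosen to be Toeplitz \cite{R03}. We know of no earlier
application of the root count to random Toeplitz matrices.

The next section fixes the notation. Section \ref{stoep} contains two
deterministic lemmas on Toeplitz matrices, and Section \ref{sgauss} contains
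the root count. In Section \ref{sbounds} we deduce the theorem of Pan and Qian
and add a bound on the condition number in the standard Gaussian case. The
Appendix treats the conditional reading of (\ref{eqpq}).

\section{Definitions and basic facts}\label{sdef}

All our matrices are real. ${\bf e}_1,\dots,{\bf e}_n$ are the coordinate
vectors, and $J$ is the permutation matrix that reverses their order.
$\|\cdot\|_h$ denotes the vector $h$-norm and the induced matrix norm, and
$\|\cdot\|=\|\cdot\|_2$. Every $n\times n$ matrix $A$ satisfies
\begin{equation}\label{eqnorms}
\|A\|_h\le\sqrt n\,\|A\|\quad{\rm for}~h=1,2,\infty.
\end{equation}
Its smallest singular value $s(A)=\min_{\|{\bf x}\|=1}\|A{\bf x}\|$ is a
Lipschitz function of $A$ and equals $1/\|A^{-1}\|$ if $A$ is nonsingular.

We write $F_\gamma(y)=\Prob\{\gamma\le y\}$ for a random variable $\gamma$.
For a Toeplitz matrix $T_n=(t_{i-j})_{i,j=1}^n$, the notation
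$T_n\in\mathcal T_{\mu,\sigma}^{n\times n}$ means that
$t_{1-n},\dots,t_{n-1}$ are independent Gaussian variables with mean $\mu$ and
standard deviation $\sigma>0$. In this case $T_1,\dots,T_n$ are nonsingular
with probability 1, since their determinants are nonzero polynomials in the
$t_k$. We set $\det T_0=1$.

We use two classical facts about functions of one variable. A nonzero
trigonometric polynomial of degree at most $d$ has at most $2d$ roots in
$[0,2\pi)$. If a Lipschitz function $f\ge0$ takes the value $a$ exactly $N(a)$
times in $[0,2\pi)$, then the change of variable $a=f(\theta)$ gives
\begin{equation}\label{eqchange}
\int_0^{2\pi}|f'(\theta)|\,{\bf 1}_{\{f(\theta)\le y\}}\,d\theta
=\int_0^yN(a)\,da\quad{\rm for}~y\ge0
\end{equation}
(see, e.g., \cite[Theorem 3.2.3]{F69}).

\section{Toeplitz matrices and the corners of their inverses}\label{stoep}

The matrix $JT_n=(t_{n+1-i-j})_{i,j=1}^n$ is symmetric and has the same
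singular values as $T_n$.

\begin{lemma}\label{leform}
For a real unit vector ${\bf x}$, the coefficients of the linear form
${\bf x}^TJT_n{\bf x}=\sum_kc_kt_k$ satisfy $\sum_kc_k^2\ge1$.
\end{lemma}

\begin{proof}
The numbers $c_k=\sum_{i+j=n+1-k}x_ix_j$ are the coefficients of the square of
the polynomial $x(z)=\sum_ix_iz^i$. Integrate over the unit circle with total
mass 1. Parseval's identity and the Cauchy--Schwarz inequality give
$\sum_kc_k^2=\int|x|^4\ge(\int|x|^2)^2=1$.
\end{proof}

\begin{lemma}\label{lecorner}
Let $n\ge2$, let $T_n$ and $T_{n-2}$ be nonsingular, and let $C$ be the
$2\times2$ matrix of the corner entries of $T_n^{-1}$. Then $C$ is nonsingular
and
$$JC^{-1}=\begin{pmatrix}t_{n-1}-a&c\\ c&t_{1-n}-b\end{pmatrix},$$
where $a$, $b$ and $c$ depend only on $t_{2-n},\dots,t_{n-2}$.
\end{lemma}

\begin{proof}
By block elimination, $C$ is the inverse of the Schur complement of the central
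block $T_{n-2}$ in $T_n$. This complement is
$\left(\begin{smallmatrix}t_0&t_{1-n}\\ t_{n-1}&t_0\end{smallmatrix}\right)$
minus a matrix that involves neither $t_{n-1}$ nor $t_{1-n}$. Both of its
diagonal entries equal $\det T_{n-1}/\det T_{n-2}$, because the leading and
trailing blocks of order $n-1$ in $T_n$ both equal $T_{n-1}$. Now exchange the
two rows.
\end{proof}

\section{Symmetric Gaussian random matrices}\label{sgauss}

\begin{theorem}\label{thsym}
Let $A$ be a symmetric $m\times m$ matrix with jointly Gaussian entries,
nonsingular with probability 1. Let $\tau>0$ and suppose that
$\Var({\bf x}^TA{\bf x})\ge\tau^2$ for every real unit vector ${\bf x}$. Then
$$F_{s(A)}(y)\le\sqrt{\frac2\pi}\,\frac{my}{\tau}\quad{\rm for}~y\ge0.$$
\end{theorem}

\begin{proof}
Let $G$ and $H$ be independent copies of $A-\E A$, and write
$$A_\theta=\E A+G\cos\theta+H\sin\theta,\qquad
A'_\theta=-G\sin\theta+H\cos\theta.$$
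For each fixed $\theta$ these two Gaussian matrices are uncorrelated, hence
independent, and are distributed as $A$ and $A-\E A$, respectively. Put
$f(\theta)=s(A_\theta)$ and let $V$ be the common value of the two sides of
(\ref{eqchange}). We bound $V$ from above and $\E V$ from below.

If $f(\theta)=a$, then $\theta$ is a root of $\det(A_\theta^2-a^2I)$, a
trigonometric polynomial of degree at most $2m$. This polynomial is nonzero
unless $a$ is a singular value of $A_0$. So $N(a)\le4m$ for all other $a$, and
\begin{equation}\label{equp}
V\le4my.
\end{equation}
The case $a=0$ shows that, with probability 1, $f$ has finitely many zeros.

Choose a unit eigenvector ${\bf x}_\theta$ of $A_\theta$ with eigenvalue
$\pm f(\theta)$, as a measurable function of $A_\theta$ alone.\footnote{For
example, prefer the positive eigenvalue in a tie, and normalize the first
nonzero column of the orthogonal projector onto the eigenspace.}
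The function $\phi\mapsto\|A_\phi{\bf x}_\theta\|^2-f(\phi)^2$ is nonnegative
and vanishes at $\phi=\theta$. Wherever $f'(\theta)$ exists, we therefore have
$$f(\theta)f'(\theta)=(A_\theta{\bf x}_\theta)^TA'_\theta{\bf x}_\theta
=\pm f(\theta)\,{\bf x}_\theta^TA'_\theta{\bf x}_\theta,$$
and so $|f'(\theta)|=|{\bf x}_\theta^TA'_\theta{\bf x}_\theta|$ for almost all
$\theta$. Given $A_\theta$, the variable
${\bf x}_\theta^TA'_\theta{\bf x}_\theta$ is Gaussian with mean 0 and variance
at least $\tau^2$, so its expected absolute value is at least
$\tau\sqrt{2/\pi}$. Hence
$$\E V=\int_0^{2\pi}\E\Big(|{\bf x}_\theta^TA'_\theta{\bf x}_\theta|\,
{\bf 1}_{\{s(A_\theta)\le y\}}\Big)d\theta
\ge2\pi\tau\sqrt{2/\pi}\;F_{s(A)}(y).$$
Comparison with (\ref{equp}) proves the theorem.
\end{proof}

\section{Norm bounds for Gaussian random Toeplitz inverses}\label{sbounds}

\subsection{The inverse and its leading entry}

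\begin{theorem}\label{thinv}
Let $T_n\in\mathcal T_{\mu,\sigma}^{n\times n}$,
$p_1={\bf e}_1^TT_n^{-1}{\bf e}_1$ and $z>0$. Then
$${\rm (a)}~~\Prob\{\|T_n^{-1}\|\ge z\}\le\sqrt{\frac2\pi}\,\frac{n}{\sigma z},
\qquad
{\rm (b)}~~\Prob\{|p_1|\ge z\}\le\frac{4}{\sqrt\pi\,\sigma z}.$$
\end{theorem}

\begin{proof}
(a) By Lemma \ref{leform}, Theorem \ref{thsym} applies to $A=JT_n$ with $m=n$
and $\tau=\sigma$.

(b) For $n=1$ use part (a). For $n\ge2$ condition on
$t_{2-n},\dots,t_{n-2}$. The matrix $A=JC^{-1}$ of Lemma \ref{lecorner} is then
symmetric and Gaussian, and
$\Var({\bf x}^TA{\bf x})=\sigma^2(x_1^4+x_2^4)\ge\sigma^2/2$ for unit vectors
${\bf x}$. Apply Theorem \ref{thsym} with $m=2$ and $\tau=\sigma/\sqrt2$, and
note that $|p_1|\le\|C\|=1/s(A)$.
\end{proof}

\begin{remark}
(Unequal means and Hankel matrices.) The proof never uses the means, so each
$t_k$ may have its own. Part (a) holds for the Hankel matrix $JT_n$ as well.
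Symmetric Toeplitz matrices are not covered, since we need $t_k$ and $t_{-k}$
to be independent for $k\ne0$.
\end{remark}

\subsection{The theorem of Pan and Qian}

\begin{theorem}\label{thmain}
Let $T_n\in\mathcal T_{\mu,\sigma}^{n\times n}$ and
$p_1={\bf e}_1^TT_n^{-1}{\bf e}_1$. There are positive random variables
$\alpha$ and $\beta$ such that $\|p_1T_n^{-1}\|_h\le2n/(\alpha\beta)$ with
probability 1 for $h=1,2,\infty$, and
\begin{equation}\label{eqmain}
F_\alpha(y)\le\sqrt{\frac{2n}{\pi}}\,\frac y\sigma,\qquad
F_\beta(y)\le\sqrt{\frac{2n}{\pi}}\,\frac y\sigma\qquad{\rm for}~y\ge0.
\end{equation}
In particular (\ref{eqpq}) holds, because $|u_n|\le1$ and $|v_1|\le1$.
\end{theorem}

\begin{proof}
With probability 1 we have $p_1=\det T_{n-1}/\det T_n\ne0$. Put
$\alpha=2/|p_1|$ and $\beta=\sqrt n/\|T_n^{-1}\|$. By (\ref{eqnorms}),
$$\|p_1T_n^{-1}\|_h\le\sqrt n\,|p_1|\,\|T_n^{-1}\|=2n/(\alpha\beta).$$
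Let $y>0$. Part (a) of Theorem \ref{thinv} with $z=\sqrt n/y$ is the bound on
$F_\beta$. Part (b) with $z=2/y$ gives $F_\alpha(y)\le\sqrt{4/\pi}\,y/\sigma$,
which suffices for $n\ge2$. For $n=1$ we have $\alpha=2\beta$, and so
$F_\alpha\le F_\beta$.
\end{proof}

\begin{remark}
(An earlier form of the bounds.) Bounds (\ref{eqmain}) were asserted in
\cite[Theorem 6.1]{PQ12}, with $\alpha=1/\|{\bf p}\|$ and
$\beta=1/\|{\bf q}\|$ in the proof. That proof omits the factors $|u_n|$ and
$|v_1|$, which were inserted in \cite{PQ13}.
\end{remark}

\subsection{Circulant matrices and the condition number}

To bound $\kappa(T_n)$ we also need the standard description of a Gaussian
circulant matrix (cf.\ \cite{M09}). Let the first column of a circulant matrix
$K$ consist of independent Gaussian variables $g_0,\dots,g_{m-1}$ with mean
$\mu$ and variance $\sigma^2$. The singular values of $K$ are the moduli of
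$\lambda_k=\sum_jg_j\exp(2\pi\sqrt{-1}\,jk/m)$, and
$|\lambda_{m-k}|=|\lambda_k|$. By the orthogonality of the discrete sines and
cosines, the $\lambda_k$ with $0\le k\le m/2$ are independent. The variables
$\lambda_0$ and, for even $m$, $\lambda_{m/2}$ are real Gaussian with variance
$m\sigma^2$ and means $m\mu$ and 0. For $0<k<m/2$ and $w\ge0$ we have
$\Prob\{|\lambda_k|\ge w\}=\exp(-w^2/(m\sigma^2))$.

\begin{remark}
(The circulant inverse.) For $z>0$ it follows that
$$F_{\|K^{-1}\|}(z)=\Prob\{|\lambda_0|\ge1/z\}\,
\Prob\{|\lambda_{m/2}|\ge1/z\}\,
\exp\Big(-\frac{\lfloor(m-1)/2\rfloor}{m\sigma^2z^2}\Big),$$
with the middle factor omitted for odd $m$. This should replace the expression
in \cite[Theorem 7.1]{PQ13}, which tends to 0 as $z\to\infty$ and so is not a
distribution function.
\end{remark}

\begin{corollary}
Let $T_n\in\mathcal T_{0,1}^{n\times n}$ and $0<\delta<1/2$. Then
$\kappa(T_n)\le2n^{3/2}\sqrt{\ln(n/\delta)}/\delta$ with probability at least
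$1-2\delta$.
\end{corollary}

\begin{proof}
$T_n$ is a block of the circulant matrix of order $m=2n-1$ with first column
$(t_0,\dots,t_{n-1},t_{1-n},\dots,t_{-1})^T$. Each of
$|\lambda_0|,\dots,|\lambda_{n-1}|$ exceeds $w$ with probability at most
$\exp(-w^2/(4n))$. So $\|T_n\|>2\sqrt{n\ln(n/\delta)}$ with probability at most
$\delta$. By Theorem \ref{thinv}, $\|T_n^{-1}\|>n/\delta$ with probability at
most $\delta$ as well.
\end{proof}

\appendix
\section*{Appendix}

\section{The conditional form of the estimate}

Here we prove (\ref{eqpq}) for the original pair $\alpha$, $\beta$ and their
conditional distributions. This proof and that of Theorem \ref{thmain} do not
depend on each other. The comparison of the two copies of $T_{n-1}$ inside
$T_n$ is the idea behind Trench's recurrence \cite{T64}; we need only its
consequence for the norms of the columns. The final conditioning step is that
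of \cite{PQ13}, which follows \cite{SST06}.

\begin{theorem}
Let $T_n\in\mathcal T_{\mu,\sigma}^{n\times n}$,
${\bf p}=T_n^{-1}{\bf e}_1$, ${\bf q}=T_n^{-1}{\bf e}_n$,
$\alpha=1/\|{\bf p}\|$, $\beta=1/\|{\bf q}\|$, ${\bf u}=\alpha{\bf p}$ and
${\bf v}=\beta{\bf q}$. Then with probability 1 we have
$\|p_1T_n^{-1}\|_h\le2n/(\alpha\beta)$ for $h=1,2,\infty$ and, for $y\ge0$,
\begin{align*}
\Prob\{\alpha\le y\mid t_k,\ k\ne1-n\}&\le\sqrt{2/\pi}\;y/(\sigma|u_n|),\\
\Prob\{\beta\le y\mid t_k,\ k\ne n-1\}&\le\sqrt{2/\pi}\;y/(\sigma|v_1|).
\end{align*}
\end{theorem}

\begin{proof}
Write $X=T_n^{-1}$. Since $X^T=JXJ$, the first and last rows of $X$ are
$(J{\bf q})^T$ and $(J{\bf p})^T$, and $q_n=p_1$. Taking the Schur complements
of the first and last diagonal entries of $X$ gives
$$X-{\bf p}(J{\bf q})^T/p_1=\diag(0,T_{n-1}^{-1}),\qquad
X-{\bf q}(J{\bf p})^T/p_1=\diag(T_{n-1}^{-1},0).$$
For $1\le j<n$, column $j+1$ of the first matrix and column $j$ of the second
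have the same 1-norm. Hence
$$\|p_1X{\bf e}_{j+1}\|_1\le\|p_1X{\bf e}_j\|_1
+|q_{n-j}|\,\|{\bf p}\|_1+|p_{n+1-j}|\,\|{\bf q}\|_1.$$
Summing, with $\|p_1X{\bf e}_1\|_1=|q_n|\,\|{\bf p}\|_1$, we get
$\|p_1X\|_1\le2\|{\bf p}\|_1\|{\bf q}\|_1\le2n/(\alpha\beta)$. The cases
$h=\infty$ and $h=2$ follow from $\|X\|_\infty=\|JXJ\|_1=\|X\|_1$ and
$\|X\|^2\le\|X\|_1\|X\|_\infty$.

Now fix all $t_k$ except $t_{1-n}$. This fixes the last $n-1$ rows of $T_n$,
and hence their unit normal ${\bf u}$ up to sign. So
$\alpha=|{\bf e}_1^TT_n{\bf u}|$ is the modulus of a Gaussian variable with
standard deviation $\sigma|u_n|$, whose density is at most
$1/(\sqrt{2\pi}\,\sigma|u_n|)$. This gives the bound for $\alpha$. For $\beta$
use $t_{n-1}$ and the first $n-1$ rows in the same way.
\end{proof}

\end{document}
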